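# An infeasible full-Newton step algorithm for linear optimization that beats the √n bound when an optimal solution is well scaled

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay, Papp and Takács proved that a full-Newton step infeasible interior-point method solves a linear optimization problem in $O(n)$ steps per digit of accuracy, given a number $\zeta\ge\|\bar x+\bar s\|_\infty$ for some optimal pair $(\bar x,\bar s)$. Under the same assumption we give an algorithm that needs $O(\kappa)$ full-Newton steps per digit, apart from $O(\log n)$ additional digits. Here $\kappa$ is the least $k\ge1$ with $\sum_i \zeta/(\zeta+k(\bar x_i+\bar s_i))\le k^2$. We always have $\kappa\le\sqrt n$. If all but $O(n^{2/3})$ components of $\bar x+\bar s$ are at least a constant fraction of $\zeta$, then $\kappa=O(n^{1/3})$, for every constraint matrix of full row rank. The analysis assumes exact arithmetic, and its absolute constants are large.

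## 1. Introduction

After Karmarkar's work [8], Renegar [17] showed that a linear optimization (LO) problem with $n$ inequalities can be solved with $O(\sqrt n)$ Newton steps per digit of accuracy. Infeasible interior-point methods (IIPMs) do without a feasible starting point. Kojima, Megiddo and Mizuno [10] proved their convergence, and Mizuno [14] obtained $O(n)$ steps per digit.

Roos [18] reached the order $n$ with full-Newton steps. Gu and Roos [7] refuted a conjecture that would have lowered it to $\sqrt n$. Darvay, Papp and Takács [4] showed that one centering step per major iteration suffices, and Roos [19] removed the centering steps. Theorem 7.6 of [4] states that if an optimal pair satisfies $\|\bar x+\bar s\|_\infty\le\zeta$, then an $\epsilon$-solution is found within
$$16\,n\log\frac{\Gamma}{\epsilon},\qquad \Gamma=\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\},$$
Newton steps, where $r_b^0$ and $r_c^0$ are the initial residuals.

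The order $\sqrt n$ is attained from infeasible starts by the self-dual embedding of Ye, Todd and Mizuno [23] and, under additional assumptions, by the methods of Yang [21] and Nesterov [16]. The smaller high-accuracy bounds that we know of use properties of the matrix: low rank (Lee and Sidford [11]), network structure (Mądry [13], Kathuria, Liu and Sidford [9]) or the M-matrix property (Vladu [20]). The smallest component of $\bar x+\bar s$ appears in Ye's termination analysis [22], but only inside the logarithm.

In this paper we keep the assumption of [4] and replace its bound by
$$O\Big(\kappa\log\frac{2n\Gamma}{\epsilon}\Big),\qquad (n/2)^{1/3}\le\kappa\le\sqrt n,$$
where $\kappa$ depends only on $(\bar x+\bar s)/\zeta$ and need not be known. In the worst case this is the known order $\sqrt n$. It is of smaller order as soon as all but $o(n)$ components of $\bar x+\bar s$ exceed $\zeta/\sqrt n$ by a factor tending to infinity. To our knowledge, no earlier bound obtains an exponent below $1/2$ at high accuracy from such a condition alone. We do not assume uniqueness, nondegeneracy or strict feasibility.

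Several ingredients have known origins. The perturbed problems are those of [18, 4]. The inner loop is modelled on Douglas–Rachford splitting [12] and Bregman proximal methods [5]. Its averaging and its counting of short steps follow the pattern of Monteiro and Svaiter [15]. Alternating a basic procedure with a diagonal rescaling is an idea familiar from Chubanov [3]. The balance between regular and exceptional steps that produces the exponent $1/3$ goes back to Christiano et al. [2]; see also [1, 6]. The bounds in those three papers are polynomial in $1/\epsilon$. The new part here is a threshold and rescaling rule, together with its potential function, that preserves this balance at every accuracy.

We use the following notation. Products, quotients and inequalities of vectors are componentwise, $e$ is the all-one vector and $\|\cdot\|$ is the Euclidean norm. For $z=(x,s)\in\mathbb R^{2n}$, the indices $i$ and $n+i$ form the $i$-th *pair*, and $j'$ denotes the partner of the index $j$. We put
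$$Q(z)=x^Ts,\qquad [z,u]=\sum_{j=1}^{2n}z_{j'}u_j .$$
The form $[\cdot,\cdot]$ is symmetric, and $Q(z+u)=Q(z)+[z,u]+Q(u)$.

Sections 2 and 3 describe the problem and its perturbations. Section 4 defines the algorithm, Section 5 analyses one major iteration, and Section 6 proves the main theorem. Section 7 evaluates the bound in special cases.

## 2. The Linear Optimization Problem

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. We study the pair
$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$
A triple $(x,y,s)$ with $x,s\ge0$ is an *$\epsilon$-solution* if $x^Ts$, $\|b-Ax\|$ and $\|c-A^Ty-s\|$ are all less than $\epsilon$.

Throughout, $\bar x$ and $(\bar y,\bar s)$ are optimal solutions, so that $\bar x\bar s=0$, and $\zeta>0$ is a known number with
$$\|\bar x+\bar s\|_\infty\le\zeta. \tag{1}$$
For real $k\ge1$ define
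$$t_i=\frac{\bar x_i+\bar s_i}{\zeta}\in[0,1],\qquad n_k=\sum_{i=1}^n\frac1{1+kt_i},\qquad \kappa=\min\{k\ge1: n_k\le k^2\}. \tag{2}$$
The function $k\mapsto n_k$ is continuous and nonincreasing, and
$$\frac n{2k}\le\frac n{1+k}\le n_k\le n. \tag{3}$$
Hence $\kappa$ exists and $(n/2)^{1/3}\le\kappa\le\sqrt n$.

## 3. The Perturbed Problems

As in [18, 4], let $x^0=s^0=\zeta e$, $y^0=0$, $r_b^0=b-Ax^0$ and $r_c^0=c-s^0$. For $0\le\nu\le1$, the problems $(P_\nu)$ and $(D_\nu)$ arise by replacing $b$ with $b-\nu r_b^0$ and $c$ with $c-\nu r_c^0$. We measure the variables in units of $\zeta$, so we put $b_\nu=(b-\nu r_b^0)/\zeta$, $c_\nu=(c-\nu r_c^0)/\zeta$ and
$$\mathcal F_\nu=\{(x,s)\in\mathbb R^{2n}: Ax=b_\nu,\ A^Ty+s=c_\nu\text{ for some }y\}.$$
No sign is imposed in $\mathcal F_\nu$. The vector $y$ can be carried along in all linear combinations below, and we omit it.

If $z\in\mathcal F_\nu$ and $z>0$, then $\zeta z$ is strictly feasible for $(P_\nu)$ and $(D_\nu)$. Its residuals are $\nu r_b^0$ and $\nu r_c^0$, and its complementarity gap is $\zeta^2Q(z)$. Note that $e\in\mathcal F_1$ and $\bar z:=(\bar x,\bar s)/\zeta\in\mathcal F_0$.

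**Lemma 3.1** *(i) A convex combination $\sum_l\lambda_lz^l$ of points $z^l\in\mathcal F_{\nu_l}$ lies in $\mathcal F_\nu$ with $\nu=\sum_l\lambda_l\nu_l$.*

*(ii) If $z,\tilde z\in\mathcal F_\nu$, then $Q(z-\tilde z)=0$.*

*(iii) The point $\bar z_\nu=\bar z+\nu(e-\bar z)$ lies in $\mathcal F_\nu$, is nondecreasing in $\nu$, and satisfies $\bar z\le\bar z_\nu\le e$ and $0\le Q(\bar z_\nu)\le n\nu$.*

**Proof.** Part (i) holds because $b_\nu$ and $c_\nu$ are affine in $\nu$. Part (ii) expresses the orthogonality of the null space and the row space of $A$. For (iii), use (i) and $0\le\bar z\le e$. In each pair one component of $\bar z_\nu$ equals $\nu$ and the other is at most $1$. □

## 4. A New Primal-Dual Algorithm

Fix a parameter $k\ge1$. Between major iterations the algorithm keeps a positive point $z\in\mathcal F_\nu$, a number $\mu\in(0,1]$ and an *anchor* $g\in\mathbb R^{2n}$ with
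$$0<g\le e,\qquad g_jg_{j'}=\mu\quad\text{for all }j. \tag{4}$$
A major iteration uses the target level $\nu^*$ and the thresholds $a_j$ given by
$$\nu^*=\frac\mu k,\qquad a_j=\frac1{1+kg_{j'}} .$$

The inner loop starts at $(x,s)=g$. At an inner iterate $(x,s)>0$, put
$$u=\frac{(x,s)}g,\qquad \xi_j=k\max\Big\{\frac1{u_{j'}}-1,\ 0\Big\}.$$
Call a pair *undecided* if $\xi_j<a_j$ for both of its indices. In each undecided pair choose one index $j$ with $a_j\le a_{j'}$ and set $\ell_j=a_j$. All other components of $\ell$ are zero. Define
$$p=\xi+\ell,\qquad(\hat x,\hat s)=gp. \tag{5}$$
By construction,
$$p\ge0,\qquad \frac{p_j}{a_j}+\frac{p_{j'}}{a_{j'}}\ge1\quad\text{for all }j. \tag{6}$$

The point $(\hat x,\hat s)$ serves as an estimate of the solution, in which the displacement from the anchor is magnified about $k$ times. The Newton system has the usual matrix, but the residuals are taken at this estimate:
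$$\begin{aligned}A\Delta x&=\theta\,(b_{\nu^*}-A\hat x),\\ A^T\Delta y+\Delta s&=\theta\,(c_{\nu^*}-\hat s),\\ s\Delta x+x\Delta s&=\mu e-xs.\end{aligned} \tag{7}$$
Let
$$v=\sqrt{\frac{xs}\mu},\qquad d_x=\frac{v\Delta x}x,\qquad d_s=\frac{v\Delta s}s,\qquad\rho(\theta)=\sqrt{\|d_x\|^2+\|d_s\|^2}.$$
We take the largest $\theta\in(0,\frac1{8k}]$ with $\rho(\theta)\le\frac12$ and make the full step. The solution of (7) is affine in $\theta$. Thus one Newton step costs one factorization of $A\,\mathrm{diag}(x/s)A^T$, two right-hand sides and a scalar quadratic equation. Figure 1 gives the whole method.

```
Infeasible primal-dual algorithm

Input: accuracy ε > 0, a number ζ satisfying (1), a parameter k ≥ 1.
begin
  z := e;  ν := 1;  g := e;  μ := 1;
  while max(ζ²Q(z), ν‖r_b⁰‖, ν‖r_c⁰‖) ≥ ε do begin
    compute ν* and the thresholds a;
    (x,s) := g;  Θ := 0;  P := 0;
    while Θ < 256 do begin
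      compute p from (5), then θ and (Δx,Δs) from (7);
      (x,s) := (x,s) + (Δx,Δs);  P := P + θp;  Θ := Θ + θ;
    end
    p̄ := P/Θ;  z^f := g p̄ + ((x,s) − g)/Θ;
    β := min(1, kμ)/6;  λ := 2/3 − β;
    z := λ z^f + z/3 + βe;  ν := λν* + ν/3 + β;
    μ := μ/2;
    for each pair do begin
      select one index j of the pair with p̄_j ≥ a_j/2;
      g_j := min(2g_j, 1);  g_j' := μ/g_j;
    end
  end
  return ζz;
end.
```

FIGURE 1. Infeasible primal-dual algorithm

The average $\bar p$ inherits (6), so an index can be selected in every pair. The update preserves (4). If $j$ is the selected index and $+$ marks updated values, then exactly one of the following holds:
$$g_j^+=2g_j,\quad g_{j'}^+=\frac{g_{j'}}4;\qquad\text{or}\qquad g_j^+=1<2g_j,\quad g_{j'}^+=\frac\mu2\ge\frac{g_{j'}}4 . \tag{8}$$

## 5. Analysis of the Algorithm

In this section we fix one major iteration. We first check that its Newton steps are well defined.

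**Lemma 5.1** *Every inner iterate satisfies $x,s>0$ and $\|v^2-e\|\le\frac18$. Consequently $\frac78\le v_i^2\le\frac98$ and $\|v^{-1}-v\|^2\le\frac1{56}$. The number $\theta$ exists, and $\theta=\frac1{8k}$ or $\rho(\theta)=\frac12$.*

**Proof.** At the start $v=e$. Suppose that $x,s>0$ and $\|v^2-e\|\le\frac18$. Then
$$\|v^{-1}-v\|^2=\sum_i\frac{(1-v_i^2)^2}{v_i^2}\le\frac87\cdot\frac1{64}=\frac1{56}.$$
The last equation of (7) reads $d_x+d_s=v^{-1}-v$. For $\theta=0$ we have $d_x^Td_s=0$, so $\rho(0)^2\le\frac1{56}$. The claims about $\theta$ follow by continuity.

For the chosen $\theta$, all components of $\Delta x/x$ and $\Delta s/s$ have absolute value at most $\frac12\sqrt{8/7}<0.6$, so the new iterate is positive. Finally, $(x+\Delta x)(s+\Delta s)=\mu(e+d_xd_s)$ and $\|d_xd_s\|\le\frac12\rho(\theta)^2\le\frac18$. □

The following quantities occur only in the analysis:
$$z^*=\bar z_{\nu^*},\qquad h=\frac{z^*}g,\qquad\psi_j=\frac{h_j}{1+kg_j}=h_ja_{j'},\qquad\Psi=\sum_{j=1}^{2n}\psi_j,$$
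$$\Omega=\sum_{i=1}^n\min\{a_i,a_{i'}\},\qquad B=13\Omega+2n_k+5k^2.$$
The number $\Psi$ measures the quality of the anchor. For the inner loop we use the potential
$$E(u)=[h,u]+k\sum_{j=1}^{2n}f(u_j),\qquad f(\tau)=\phi(\min\{\tau,1\}),\qquad\phi(\tau)=\tau-1-\log\tau.$$
The function $f$ is nonnegative, convex and continuously differentiable, and $kf'(u_j)=-\xi_{j'}$.

**Lemma 5.2** *Let $\Delta u=(\Delta x,\Delta s)/g$. Every Newton step satisfies*
$$E(u+\Delta u)-E(u)+\theta\,[h,p]+\frac3{56\,\theta}\le\theta B.$$

**Proof.** Write $\rho=\rho(\theta)$. By (7), $g(p+\Delta u/\theta)\in\mathcal F_{\nu^*}$. Also $gh=z^*\in\mathcal F_{\nu^*}$. Lemma 3.1(ii) and (4) give $Q(p-h+\Delta u/\theta)=0$, that is,
$$[h-p,\Delta u]=\theta\,Q(p-h)+\frac{Q(\Delta u)}\theta .$$
Let $R=\sum_j\big(f(u_j+\Delta u_j)-f(u_j)-f'(u_j)\Delta u_j\big)$. Then
$$E(u+\Delta u)-E(u)=[h-\xi,\Delta u]+kR.$$
Substituting $\xi=p-\ell$ and $Q(p-h)=Q(p)-[h,p]+Q(h)$, we obtain
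$$E(u+\Delta u)-E(u)+\theta[h,p]=\theta Q(h)+\theta Q(p)+\frac{Q(\Delta u)}\theta+[\ell,\Delta u]+kR. \tag{9}$$
We bound the five terms on the right.

(a) By Lemma 3.1(iii) and (3), $Q(h)=Q(z^*)/\mu\le n/k\le2n_k$.

(b) The $i$-th pair contributes to $Q(\xi)$ only if $u_i<1$ and $u_{i'}<1$. Since $u_iu_{i'}=v_i^2$, its contribution is then
$$k^2\frac{(1-u_i)(1-u_{i'})}{v_i^2}\le k^2\frac{(1-v_i^2)^2}{v_i^2}.$$
Hence $Q(\xi)\le k^2/56$. Moreover $Q(\ell)=0$, and $[\xi,\ell]\le\Omega$ because $\xi_j<1$ on undecided pairs. So $Q(p)\le k^2/56+\Omega$.

(c) We have $Q(\Delta u)=d_x^Td_s=\frac12\big(\|v^{-1}-v\|^2-\rho^2\big)\le\frac1{112}-\frac{\rho^2}2$.

(d) Let $d=(d_x,d_s)$, and let $j$ belong to the $i$-th pair. Then $\Delta u_j=v_id_j/u_{j'}$. If the pair is undecided, then $\xi_j<1\le k$, so $1/u_{j'}<2$ and $\Delta u_j^2\le\frac92d_j^2$. Since $\|\ell\|^2\le\Omega$,
$$[\ell,\Delta u]\le\rho\sqrt{\tfrac92\Omega}\le\frac{\rho^2}{10\,\theta}+\frac{45}4\theta\,\Omega .$$

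(e) The function $\phi-f$ is convex. Therefore $R$ is at most the same remainder formed with $\phi$, which equals $\sum_j\phi(1+\Delta u_j/u_j)$. We have $\phi(1+\tau)\le\tau^2$ for $\tau\ge-0.6$. Thus $R\le\frac87\rho^2$, and $\theta\le\frac1{8k}$ gives $kR\le\rho^2/(7\theta)$.

As $\frac12-\frac1{10}-\frac17\ge\frac14$, the right side of (9) is at most
$$\theta\,(13\Omega+2n_k+k^2)+\frac1\theta\Big(\frac1{112}-\frac{\rho^2}4\Big).$$
If $\rho=\frac12$, the last term equals $-\frac3{56\theta}$. Otherwise $\theta=\frac1{8k}$, and the last term is at most $\frac1{112\theta}=4k^2\theta-\frac3{56\theta}$. The lemma follows in both cases. □

Summing this inequality controls both the length and the output of the inner loop.

**Lemma 5.3** *The inner loop ends after a finite number $N$ of steps, and*
$$N^2\le\frac{56}3\cdot257\,(257B+\Psi),\qquad[h,\bar p]\le B+\frac\Psi{256},\qquad[z^*,z^f]\le\mu B.$$

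**Proof.** For $r\ge0$, the minimum of $r\tau+kf(\tau)$ over $\tau>0$ is attained at $\tau=k/(k+r)$. It equals $k\log(1+r/k)$, which is at least $kr/(k+r)$. Since $h_j\le1/g_j$, every $u>0$ satisfies
$$E(u)-E(e)\ge-\sum_j\frac{h_j^2}{k+h_j}\ge-\sum_j\frac{h_j}{1+kg_j}=-\Psi. \tag{10}$$

Consider the first $N$ steps of the loop. Their values of $\theta$ have a sum $\Theta\le257$, and $\sum1/\theta\ge N^2/\Theta$ by the Cauchy–Schwarz inequality. With $\bar p=P/\Theta$ and $u$ the last scaled iterate, Lemma 5.2 yields
$$E(u)-E(e)+\Theta\,[h,\bar p]+\frac{3N^2}{56\,\Theta}\le\Theta B. \tag{11}$$
Together with (10) and $[h,\bar p]\ge0$, this gives the bound on $N$. In particular, the loop ends.

At its end $\Theta\ge256$, so (10) and (11) give the second bound. Finally, $f\ge0$ and $f(1)=0$ imply $[h,u-e]\le E(u)-E(e)$. By (11),
$$\frac{[z^*,z^f]}\mu=[h,\bar p]+\frac{[h,u-e]}\Theta\le B.\qquad\square$$

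The next two lemmas will show that $\Psi$ stays bounded over the major iterations.

**Lemma 5.4** *One has $B\le\Psi/256+44000\,(n_k+k^2)$.*

**Proof.** Let $C=13\cdot256$. In the $i$-th pair take an index $j$ with $\bar z_j=t_i$. The pair contributes at most $a_{j'}=1/(1+kg_j)$ to $\Omega$. If $h_j\ge C$, this is at most $\psi_j/C$. If $h_j<C$, then $g_j>z_j^*/C\ge t_i/C$, and the contribution is at most $C/(1+kt_i)$.

Hence $\Omega\le\Psi/C+Cn_k$. It remains to note that $13C+2\le44000$. □

**Lemma 5.5** *The value of $\Psi$ after the update satisfies $\Psi^+\le\frac12\Psi+n_k+32\,[h,\bar p]$.*

**Proof.** By Lemma 3.1(iii), $z^*$ does not increase when $\mu$ is halved. Hence
$$\psi_l^+\le\frac{z_l^*}{g_l^+(1+kg_l^+)}\quad\text{for every index }l.$$
Let $j$ be a selected index. In the first case of (8) we get $\psi_j^+\le\psi_j/2$, and in the second case $\psi_j^+\le1/(1+k)$. In both cases $g_{j'}^+\ge g_{j'}/4$, so
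$$\psi_{j'}^+\le16\,\psi_{j'}=16\,h_{j'}a_j\le32\,h_{j'}\bar p_j .$$
Now sum over the pairs, using (3) and $h,\bar p\ge0$. □

The point $z^f$ may have negative components. The convex combination in Figure 1 compensates for them.

**Lemma 5.6** *Initially and after every major iteration, $z\in\mathcal F_\nu$, $z\ge g/12$ and $0<\nu\le\min\{1,5k\mu\}$.*

**Proof.** The claims hold initially. Assume that they hold before a major iteration.

The point $z^f$ is the average, with weights $\theta/\Theta$, of the points $gp+(\Delta x,\Delta s)/\theta\in\mathcal F_{\nu^*}$. Lemma 3.1(i) gives $z^f\in\mathcal F_{\nu^*}$, and then $z^+\in\mathcal F_{\nu^+}$ with $0<\nu^+\le1$. Moreover,
$$\nu^+\le\Big(\frac23+\frac53+\frac16\Big)k\mu=5k\mu^+.$$

Since $(x,s)>0$, we have $z^f\ge g\bar p-g/256$. As $\frac12\le\lambda\le\frac23$,
$$z^+\ge\frac12g\bar p+\Big(\frac1{36}-\frac1{384}\Big)g+\beta e\ge\frac12g\bar p+\frac g{48}+\beta e .$$
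Let $j$ be a selected index. From
$$g_j-g_ja_j=\frac{kg_jg_{j'}}{1+kg_{j'}}\le\min\{1,k\mu\}=6\beta$$
we obtain $z_j^+\ge g_ja_j/4+\beta\ge g_j/6\ge g_j^+/12$.

For the partner, the first case of (8) gives $z_{j'}^+\ge g_{j'}/48=g_{j'}^+/12$. In the second case $z_{j'}^+\ge\beta\ge\mu/6\ge g_{j'}^+/12$. □

## 6. Polynomiality of the Algorithm

From now on let $0<\epsilon\le\Gamma$, since otherwise the starting point is already an $\epsilon$-solution. Put
$$M=n_k+k^2,\qquad L=\log\frac{2n\Gamma}\epsilon .$$

**Corollary 6.1** *In every major iteration, $\Psi\le6\cdot10^6M$, $B\le7\cdot10^4M$ and $N\le4\cdot10^5\sqrt M$.*

**Proof.** Initially $g=e$, so $\Psi\le2n/(1+k)\le2n_k$. Lemmas 5.3–5.5 give
$$\Psi^+\le\frac\Psi2+n_k+32\Big(\frac{2\Psi}{256}+44000M\Big)\le\frac34\Psi+1.5\cdot10^6M.$$
The bound on $\Psi$ follows by induction. Lemma 5.4 then bounds $B$, and Lemma 5.3 gives $N^2\le1.2\cdot10^{11}M$. □

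**Corollary 6.2** *If $1\le k\le2\sqrt n$, the algorithm returns an $\epsilon$-solution after $O(L)$ major iterations.*

**Proof.** Let $H=[z^*,z]/\mu$. Initially $H\le2n$. Since $z^*$ does not increase and $z^+>0$, we have $H^+\le2[z^*,z^+]/\mu$. By Lemma 5.3, $[z^*,e]\le2n$ and $\beta\le k\mu/6$,
$$H^+\le\frac43B+\frac23H+\frac23nk.$$
By induction and Corollary 6.1, $H\le28\cdot10^4M+2nk$. As $M\le5n$, this gives $H=O(n^{3/2})$.

Lemma 5.6 gives $\nu\le5k^2\nu^*$, hence $\bar z_\nu\le5k^2z^*$. From $Q(z-\bar z_\nu)=0$ we get
$$Q(z)=[\bar z_\nu,z]-Q(\bar z_\nu)\le5k^2H\mu=O(n^{5/2})\,\mu .$$
Also $\nu\le10\sqrt n\,\mu$. So all three quantities in the stopping test are $O(n^{3/2})\,\Gamma\mu$, and $\mu$ is halved in each major iteration. By Lemma 5.6 the returned point is positive, and its gap and residual norms are exactly these three quantities. □

We can now state the main result.

**Theorem 6.3** *Let $A$ have full row rank, and let $(P)$ and $(D)$ have optimal solutions with $\|\bar x+\bar s\|_\infty\le\zeta$, where $\zeta$ is given. Let $0<\epsilon\le\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}$, and define $n_k$ and $\kappa$ by (2) from any such solutions.*

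*(i) For each $k\in[1,2\sqrt n]$, the algorithm of Figure 1 finds an $\epsilon$-solution in $O\big((k+\sqrt{n_k})L\big)$ full-Newton steps.*

*(ii) Run the algorithm with $k=1,2,4,\dots$ until a run is completed, abandoning a run as soon as one of its inner loops exceeds $6\cdot10^5k$ steps. This finds an $\epsilon$-solution in a total of*
$$O\left(\kappa\,\log\frac{2n\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}\epsilon\right)$$
*full-Newton steps, and $\kappa\le\sqrt n$.*

*The implied constants are absolute.*

**Proof.** Part (i) combines Corollaries 6.1 and 6.2.

For (ii), let $k_0$ be the first power of two with $k_0\ge\kappa$. Then $k_0<2\kappa\le2\sqrt n$ and $n_{k_0}\le n_\kappa\le k_0^2$. By Corollary 6.1, an inner loop with parameter $k_0$ has at most $4\sqrt2\cdot10^5k_0<6\cdot10^5k_0$ steps. So a run with some $k\le k_0$ is completed. By Corollary 6.2, the run with parameter $k\le k_0$ costs $O(kL)$ steps, whether it is completed or abandoned. These costs sum to $O(\kappa L)$. □

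## 7. Special Cases

We first estimate $\kappa$ from the sizes of the components of $\bar x+\bar s$.

**Corollary 7.1** *Let $I\subseteq\{1,\dots,n\}$ contain every $i$ with $t_i=0$. Then*
$$\kappa\le\max\Big\{\sqrt{2|I|},\ \Big(2\sum_{i\notin I}\frac1{t_i}\Big)^{1/3}\Big\}.$$
*Hence, under the assumptions of Theorem 6.3 and for $0<\tau\le1$, the number of Newton steps is*

*(i) $O\big((\sqrt q+(n/\tau)^{1/3})L\big)$ if at most $q$ components of $\bar x+\bar s$ are smaller than $\tau\zeta$;*

*(ii) $O\big((n\log(2n)/\tau)^{1/3}L\big)$ if, for every $i$, the $i$-th smallest component of $\bar x+\bar s$ is at least $\tau\zeta i/n$.*

**Proof.** The maximum $k$ in the statement is at least $1$ and satisfies
$$n_k\le|I|+\frac1k\sum_{i\notin I}\frac1{t_i}\le k^2.$$
For (i) take $I=\{i:t_i<\tau\}$. For (ii) take $I=\emptyset$ and sum the harmonic series. □

Bound (i) is $O(n^{1/3}L)$ when $\tau$ is constant and $q=O(n^{2/3})$. It is $o(\sqrt n)L$ when $q=o(n)$ and $\tau\sqrt n\to\infty$. Bound (ii) covers components spread evenly over $(0,\zeta]$. These conditions do not restrict $A$, because any nonnegative complementary $\bar x,\bar s$ are optimal for $b=A\bar x$ and $c=\bar s$.

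In Chebyshev approximation, the required lower bound on the components can be created by a small relaxation.

**Corollary 7.2** *Let $G\in\mathbb R^{l\times r}$ have full row rank, let $0<\eta\le1$, and suppose that $Gw=\gamma$ has a solution with $\|w\|_\infty\le1$. Then a solution with $\|w\|_\infty\le1+2\eta$ can be computed by solving $O\big((r/\eta)^{1/3}\log(2r/\eta)\big)$ linear systems with matrices $GWG^T$, where $W$ is positive and diagonal.*

**Proof.** Let $\bar w$ be the assumed solution. Take $n=2r$, $c=0$ and the constraints
$$Gx^1=\gamma+(1+\eta)Ge,\qquad x^1+x^2=2(1+\eta)e.$$
Then $\bar x=\big((1+\eta)e+\bar w,\ (1+\eta)e-\bar w\big)$ and $\bar s=0$ are optimal. With $\zeta=3$ we have $\eta/3\le t_i\le1$. So $k=\min\{\sqrt n,(3n/\eta)^{1/3}\}$ satisfies $n_k\le k^2$.

Perform $\lceil\log_2(20k/\eta)\rceil$ major iterations, ignoring the stopping test. Each has $O(k)$ Newton steps by Corollary 6.1. By Lemma 5.6 we obtain $x>0$ feasible for $(P_\nu)$ with $\nu\le\eta/4$. The vector $\tilde x=(x-3\nu e)/(1-\nu)$ satisfies the unperturbed equations and $\tilde x\ge-\eta e$. Hence $w=\tilde x^1-(1+\eta)e=(1+\eta)e-\tilde x^2$ has the required properties.

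Finally, eliminating the diagonal block of the normal equations of (7) leaves a matrix of the form $GWG^T$. □

For comparison, the leading term of the bounds in [1, 6] is $r^{1/3}\eta^{-2/3}$, up to logarithmic factors.

## 8. Conclusion

Under the assumption of Darvay, Papp and Takács, the factor $n$ in their iteration bound can be replaced by $\kappa\in[(n/2)^{1/3},\sqrt n]$, at the price of an additive $O(\log n)$ in the logarithmic factor. The algorithm takes only full-Newton steps and no separate centering steps, and its major iterates are strictly feasible for the same perturbed problems.

The gain over $\sqrt n$ depends on the instance. It disappears when a constant fraction of the components of $\bar x+\bar s$ are $O(\zeta/\sqrt n)$, which happens in particular when $\zeta$ is a gross overestimate. We have not optimized the constants, and we make no claim about practical performance.

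## References

[1] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[2] P. Christiano, J.A. Kelner, A. Mądry, D.A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

[3] S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 153, 2015.

[4] Zs. Darvay, I.-M. Papp, and P.-R. Takács. An infeasible full-Newton step algorithm for linear optimization with one centering step in major iteration. *Studia Univ. Babeş-Bolyai, Informatica*, 59(1), 2014.

[5] J. Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Mathematics of Operations Research*, 18, 1993.

[6] A. Ene and A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *ICML*, 2019.

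[7] G. Gu and C. Roos. Counterexample to a conjecture on an infeasible interior-point method. *SIAM Journal on Optimization*, 20, 2010.

[8] N.K. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4, 1984.

[9] T. Kathuria, Y.P. Liu, and A. Sidford. Unit capacity maxflow in almost $O(m^{4/3})$ time. *FOCS*, 2020.

[10] M. Kojima, N. Megiddo, and S. Mizuno. A primal-dual infeasible-interior-point algorithm for linear programming. *Mathematical Programming*, 61, 1993.

[11] Y.T. Lee and A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[12] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16, 1979.

[13] A. Mądry. Navigating central path with electrical flows: from flows to matchings, and back. *FOCS*, 2013.

[14] S. Mizuno. Polynomiality of infeasible-interior-point algorithms for linear programming. *Mathematical Programming*, 67, 1994.

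[15] R.D.C. Monteiro and B.F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM Journal on Optimization*, 20, 2010.

[16] Yu. Nesterov. Theorem of alternative for extended homogeneous linear system and its application in conic optimization. arXiv:2603.21500, 2026.

[17] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming*, 40, 1988.

[18] C. Roos. A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. *SIAM Journal on Optimization*, 16, 2006.

[19] C. Roos. An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization. *SIAM Journal on Optimization*, 25, 2015.

[20] A. Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. *STOC*, 2025.

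[21] Y. Yang. Two computationally efficient polynomial-iteration infeasible interior-point algorithms for linear programming. *Numerical Algorithms*, 79, 2018.

[22] Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Mathematical Programming*, 57, 1992.

[23] Y. Ye, M.J. Todd, and S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Mathematics of Operations Research*, 19, 1994.
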